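\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RandChore}{\mathsf{RandChore}}
\newcommand{\OPT}{\mathsf{OPT}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Short Proof of Group Strategyproofness and Best of Both Worlds\\
Guarantees for Restricted Additive Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider indivisible chores and agents with additive costs, where each chore costs an agent either
nothing or a publicly known amount. Sun and Chen showed that on this domain their mechanism
$\RandChore$ is group-strategyproof in expectation, and is fair and efficient both before and after its
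lottery is drawn. We give a short, self-contained proof of their entire theorem. Every bundle is
measured by one common weight, which charges each chore its smallest cost. The mechanism splits this
weight equally in expectation, and a coalition cannot increase the expected weight of any outsider, so
it cannot reduce its own cost. No classification of misreports is needed. The same weight yields all
the fairness and efficiency guarantees, with the ex-post egalitarian ratio for $n$ agents improved from
$2$ to its exact value $2-1/n$.

\medskip\noindent\textbf{Key words:} fair division; chores; mechanism design; group strategyproofness;
randomization
\end{abstract}

\section{Introduction}

A rule for distributing unwanted tasks should spread the burden evenly and send each task to someone who
finds it easy. When only the agents know which tasks they find easy, the rule must also give them no
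reason to lie, alone or in groups. Lotteries help to reconcile these aims, particularly when their
guarantees hold both in expectation (ex-ante) and for every outcome (ex-post). This combination is known
as the best of both worlds \citep{AFSV24}.

\citet{SC25} achieve all of these aims for \emph{restricted additive} costs, under which each chore has
a public inherent cost and costs each agent either that amount or zero. Their mechanism $\RandChore$
gives a chore to an agent who reports zero for it whenever there is one. It deals out the other chores
by round robin, with the agents in random order. Their main theorem (Theorem~4.4) establishes group
strategyproofness in expectation together with twelve fairness and efficiency
guarantees.\footnote{Statement numbers and comparisons of proofs refer to the August 2024 arXiv version
of \citet{SC25}.} Its proof passes through seven lemmas and propositions, which suggests the following
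question.

\begin{quote}
Is there one elementary reason for all the guarantees of $\RandChore$?
\end{quote}

\subsection{Main results}

We prove the whole theorem, for the same mechanism and the same domain, by following a single quantity:
the \emph{weight} $w(e)=\min_i c_i(e)$ of a chore $e$, where $c_i(e)$ is its cost to agent $i$. Weight
never exceeds cost, the two agree on the chores that a truthful agent receives, and total weight is the
same in all allocations.

The main saving concerns incentives. The original proof studies the members of a coalition. It first
removes one kind of lie by a monotonicity lemma, which compares the numbers of agents reporting zero
under two profiles. It then treats the other kind of lie in two cases. We study the agents
\emph{outside} the coalition. Their reports do not change, and this alone caps their expected weight.
The coalition must carry the rest. Group strategyproofness thus becomes the single
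chain~\eqref{eq:coalition}, which covers all misreports at once.

The rest of the proof also shortens. It needs no cases on bundle sizes, no identification of the
worst-off agent, and no transfer of efficiency from lotteries to their outcomes. As a by-product, the
ex-post egalitarian ratio drops from $2$ to $2-1/n$, matching the lower bound of Sun and Chen for this
mechanism.

\subsection{Other related works}

The closest later work is that of \citet[Theorem~10]{HPXZ26}. They give a short proof of one part of the
theorem: a lottery over $n$ cyclic shifts is ex-ante envy-free and equitable, and has both properties up
to one chore ex-post. That statement does not include incentives or welfare. \citet{LWZ26} study other
fairness notions for deterministic allocations on the same domain. Separating the chores that are free
for someone from the rest already appears in the work of \citet{TWYZ25} on binary costs.

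Three ingredients of our proof are borrowed. The idea of bounding the \emph{sum} of a coalition's costs
is from \citet[Lemma~4.8]{SC25}; what we change is the proof of that bound. The comparison of
round-robin bundles in Lemma~\ref{lem:weight}(c) is standard \citep{CKMPSW19,ACIW22}. The calculation
that gives $2-1/n$ is the one \citet{G66} used for list scheduling. We prove everything that we use.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} contains the mechanism, the
theorem and its complete proof. Section~\ref{sec:conclusions} discusses the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\ldots,n\}$ be the set of agents and $E$ a finite nonempty set of chores. Each chore $e$ has
a public inherent cost $c(e)>0$. The private type of agent $i$ is a \emph{restricted additive} cost
function: an additive function $c_i$ with $c_i(e)\in\{0,c(e)\}$ for all $e$. Reports have the same form.
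The valuations of \citet{SC25} are $v_i=-c_i$.

\subsection{Fractional and randomized allocations}

A \emph{fractional allocation} $\mathbf X=(X_1,\ldots,X_n)$ consists of vectors $X_i\in[0,1]^E$ with
$\sum_i X_i(e)=1$ for all $e$. For an additive function $f$, put $f(X_i)=\sum_e f(e)X_i(e)$. If all
entries are $0$ or $1$, the allocation is \emph{deterministic} and we regard its bundles as sets.

A random deterministic allocation $\mathbf A$ \emph{implements} the fractional allocation given by
$X_i(e)=\Pr[e\in A_i]$, so that $f(X_i)=\mathbb E[f(A_i)]$. A mechanism maps reports to a random
allocation. It has a property \emph{ex-ante} if, whenever reports are truthful, the implemented
allocation has that property. It has the property \emph{ex-post} if every realization does.

\subsection{Strategyproofness}

\begin{definition}[GSPIE]\label{def:gspie}
Let $S\subseteq N$. Let the profile $\mathbf c=(c_1,\ldots,c_n)$ consist of the true types of the agents
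in $S$ and arbitrary reports of the others. Suppose that a mechanism implements $\mathbf X$ at
$\mathbf c$, and implements $\mathbf Y$ after the agents in $S$ change their reports. The mechanism is
\emph{group-strategyproof in expectation} if it never happens that $c_i(Y_i)\le c_i(X_i)$ for all
$i\in S$ with at least one inequality strict.
\end{definition}

\subsection{Efficiency and fairness}

\begin{definition}
An allocation $\mathbf X$ is a \emph{utilitarian welfare maximizer} (UWM) if it minimizes
$\sum_i c_i(X_i)$, and an \emph{egalitarian welfare maximizer} (EWM) if it minimizes $\max_i c_i(X_i)$.
It is \emph{Pareto optimal} (PO) if no allocation lowers one agent's cost without raising another's.
All three notions are taken relative to all fractional allocations. A deterministic allocation
$\mathbf A$ is an \emph{$\alpha$-approximation of EWM} if $\max_i c_i(A_i)\le\alpha\,\OPT$, where $\OPT$
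is the minimum of $\max_i c_i(B_i)$ over deterministic allocations $\mathbf B$.
\end{definition}

\begin{definition}
An allocation $\mathbf X$ is \emph{envy-free} (EF), \emph{equitable} (EQ) or \emph{proportional} (PROP)
if, respectively,
\[
c_i(X_i)\le c_i(X_j),\qquad c_i(X_i)\le c_j(X_j),\qquad\text{or}\qquad c_i(X_i)\le c_i(E)/n
\]
for all $i,j\in N$. A deterministic allocation is EF1, EQ1 or PROP1 if each of the corresponding
inequalities holds after at most one chore is deleted from the bundle on its left-hand side.
\end{definition}

\section{The randomized mechanism for indivisible chores}\label{sec:main}

Algorithm~\ref{alg} restates the mechanism in terms of costs.

\begin{algorithm}[ht]
\caption{$\RandChore$ \citep{SC25}}\label{alg}
\begin{algorithmic}[1]
\STATE Give each chore for which someone reports zero to a uniformly random agent among those who report
zero for it.
\STATE List the remaining chores as $h_1,\ldots,h_k$ with $c(h_1)\le\cdots\le c(h_k)$, breaking ties by
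a fixed rule.
\STATE Draw a uniformly random ordering $\sigma(1),\ldots,\sigma(n)$ of the agents. For $r=1,\ldots,n$,
give agent $\sigma(r)$ the chores $h_r,h_{r+n},h_{r+2n},\ldots$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For any number $n$ of agents with restricted additive costs, $\RandChore$ is \textnormal{GSPIE}.
Moreover, it is
\begin{itemize}
\item ex-ante \textnormal{EF}, \textnormal{EQ} and \textnormal{PROP}, and ex-post \textnormal{EF1},
\textnormal{EQ1} and \textnormal{PROP1};
\item ex-ante \textnormal{PO}, \textnormal{UWM} and \textnormal{EWM}, and ex-post \textnormal{PO},
\textnormal{UWM} and a $(2-1/n)$-approximation of \textnormal{EWM}.
\end{itemize}
\end{theorem}

We record the basic properties of the weight, and then treat incentives, fairness and efficiency in
turn. Since each $\sigma(r)$ is uniform on $N$, the following holds at every reported profile:
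\begin{equation}\label{eq:prob}
\text{if $i$ reports a positive cost for $e$, then }\;
\Pr[\,i\text{ gets }e\,]=
\begin{cases}
1/n&\text{if all agents do so,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}

Fix any input profile $\mathbf c$. Let $\mathbf A$ be the random output and $\mathbf X$ the allocation
it implements. Let $A_i^-$ be $A_i$ without the last chore that $i$ gets in Step~3, or $A_i$ itself if
she gets none there. Define the additive \emph{weight} $w$ and its average $\mu$ by
\[
w(e)=\min_{i\in N}c_i(e),\qquad \mu=w(E)/n .
\]
Thus $w\le c_i$ for all $i$, and the weights of the bundles of any fractional allocation sum to $n\mu$.

\begin{lemma}\label{lem:weight}
For all agents $i,j$ and every realization of $\mathbf A$:
\[
\textnormal{(a) } c_i(e)=w(e)\text{ for all }e\in A_i;\qquad
\textnormal{(b) } c_i(X_i)=w(X_i)=\mu;\qquad
\textnormal{(c) } w(A_i^-)\le w(A_j).
\]
\end{lemma}

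\begin{proof}
(a) Both sides equal $0$ if $i$ gets $e$ in Step~1, and both equal $c(e)$ if she gets it in Step~3.

(b) The first equality follows from (a) by taking expectations. The second holds because,
by~\eqref{eq:prob}, each chore of positive weight goes to $i$ with probability $1/n$.

(c) A chore of positive weight in $A_i^-$ is some $h_t$ such that $i$ also gets $h_{t+n}$. The block
$h_t,\ldots,h_{t+n-1}$ contains a chore of $j$, whose weight is at least $w(h_t)$ by Step~2. Different
chores of $i$ give disjoint blocks, so summing proves the claim.
\end{proof}

\begin{proposition}\label{prop:gspie}
No coalition can lower its total expected cost by misreporting. In particular, $\RandChore$ is
\textnormal{GSPIE}.
\end{proposition}

\begin{proof}
Take $S,\mathbf c,\mathbf X,\mathbf Y$ as in Definition~\ref{def:gspie}, with $w$ and $\mu$ defined from
$\mathbf c$. After the deviation, an agent $j\notin S$ still reports a positive cost for every chore of
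positive weight. By~\eqref{eq:prob} she gets each such chore with probability at most $1/n$, so
$w(Y_j)\le\mu$. With Lemma~\ref{lem:weight}(b), this gives
\begin{equation}\label{eq:coalition}
\sum_{i\in S}c_i(Y_i)\;\ge\;\sum_{i\in S}w(Y_i)\;=\;n\mu-\sum_{j\notin S}w(Y_j)
\;\ge\;|S|\,\mu\;=\;\sum_{i\in S}c_i(X_i).
\end{equation}
A deviation that helps one member and hurts none would violate~\eqref{eq:coalition}.
\end{proof}

For the two remaining propositions, $\mathbf c$ is the profile of true types, and (a)--(c) refer to
Lemma~\ref{lem:weight}.

\begin{proposition}\label{prop:fair}
The fairness guarantees of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
For all $i,j$, the lemma and $w\le c_i$ give
\begin{align*}
c_i(X_i)=w(X_i)&=w(X_j)\le c_i(X_j),\\
c_i(A_i^-)=w(A_i^-)&\le w(A_j)\le c_i(A_j).
\end{align*}
These are EF and EF1. Averaging over $j$ gives PROP and PROP1. Using $w\le c_j$ instead of $w\le c_i$ in
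the last step of each line gives EQ and EQ1.
\end{proof}

\begin{proposition}\label{prop:eff}
The efficiency guarantees of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
Every fractional allocation $\mathbf Z$ has $\sum_i c_i(Z_i)\ge\sum_i w(Z_i)=n\mu$, and hence
$\max_i c_i(Z_i)\ge\mu$. By (a) and (b), both $\mathbf A$ and $\mathbf X$ attain the first bound. They
are therefore UWM, and also PO, since a Pareto improvement would lower the total cost. By (b),
$\mathbf X$ attains the second bound and so is EWM.

Finally, let $p=\max_e w(e)$. We have just seen that $\OPT\ge\mu$, and $\OPT\ge p$ because someone must
take a chore of weight $p$. By (c), $w(A_i)\le w(A_j)+p$ for each $j\ne i$. Sum these $n-1$ inequalities
and add $w(A_i)$ to both sides to obtain
\[
n\,c_i(A_i)=n\,w(A_i)\le n\mu+(n-1)p\le(2n-1)\,\OPT.\qedhere
\]
\end{proof}

Propositions~\ref{prop:gspie}--\ref{prop:eff} prove Theorem~\ref{thm:main}.

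The ratio $2-1/n$ is exact for $\RandChore$, by the instance of \citet[Proposition~4.11]{SC25}. Take
$n(n-1)$ chores of cost $1$ and one chore of cost $n$, none of them free for any agent. Giving the large
chore to one agent and $n$ small chores to each of the others shows that $\OPT=n$. The mechanism gives
agent $\sigma(1)$ the large chore and $n-1$ small ones, at cost $2n-1$.

\section{Conclusions}\label{sec:conclusions}

All the guarantees of $\RandChore$ on restricted additive costs follow from how it distributes one
weight. The proof uses only two facts about its random choices: Step~1 selects an agent who reports
zero, and each $\sigma(r)$ is uniform. Theorem~\ref{thm:main} therefore remains true when Step~1 chooses
among the agents reporting zero by any rule, even one that depends on the whole profile. It also remains
true when $\sigma$ is a uniformly random cyclic shift, as in \citet{HPXZ26}. So a lottery over at most
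$n$ allocations suffices for every guarantee, including GSPIE.

This freedom shows that the monotonicity step of the original proof has been removed rather than
restated. That step \citep[Lemma~4.7]{SC25} says that no member of a coalition loses when the coalition
corrects its false reports of positive cost. It can fail for rules that our proof covers. Take two
agents and two chores of inherent cost $1$. Let Step~1 favor agent~1 if all reports are zero, and
agent~2 otherwise. Suppose that agent~2 reports $(0,0)$ and agent~1 has type $(0,1)$. Correcting the
report of agent~1 from $(1,0)$ to $(0,0)$ then raises her cost from $0$ to $1$.

Our argument relies on all items being chores, since both the bound $w(Y_j)\le\mu$ and
Lemma~\ref{lem:weight}(c) use $w\ge0$. We make no claim about the separate two-agent mechanism that Sun
and Chen propose for mixed goods and chores.

\end{document}
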